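# A short proof that private and non-private Bayes factors agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private Bayes factors allow evidence to be reported from confidential data, and they are useful only if privatization leaves that evidence nearly unchanged. Chakraborty and Datta (2024) construct such Bayes factors from test statistics. Their main theorem says that the privatized and non-privatized average log Bayes factors differ by a quantity that tends to zero in probability. In this article, we prove that theorem with one change of measure and Markov's inequality. The argument never evaluates a Bayes factor, and it treats the $z$, $t$, $\chi^2$ and $F$ tests together, for arbitrary proper priors. It also avoids an invalid step in the original proof. The exact order of the discrepancy, and consistency under the hierarchical model, follow as corollaries.

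**Keywords:** Bayes factor consistency, change of measure, differential privacy, Laplace mechanism, subsample and aggregate.

## 1 Introduction

When a hypothesis is tested on medical or social records, the reported evidence must not disclose any individual record. Chakraborty and Datta (2024), henceforth CD, give a Bayesian procedure with this guarantee. They split $n$ observations into $M_n$ partitions and use mixture priors to keep each partition's log Bayes factor bounded. They then release a noisy average $\mathrm H_{\mathrm{stat},10}(\mathbf s)$ of these logarithms. Writing $R^{(i)}$ for the ordinary Bayes factor of partition $i$, their main theorem (Theorem 3.3 of their main text) states that

$$
\Big|\mathrm H_{\mathrm{stat},10}(\mathbf s)-\frac1{M_n}\sum_{i=1}^{M_n}\log R^{(i)}\Big|\xrightarrow{\ \mathbb P\ }0\qquad\text{as } n\to\infty. \tag{1.1}
$$

In this article, we give a short, self-contained proof of (1.1). We first recall the two notions involved.

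### 1.1 Bayes factor based on test statistics

Suppose the law of a test statistic $s$ is indexed by a non-centrality parameter. Two priors $\pi_0,\pi_1$ on that parameter give marginal densities $m_0,m_1$ for $s$. The Bayes factor based on $s$ is $R(s)=m_1(s)/m_0(s)$ (Johnson, 2005). For a point null and the non-local alternatives of Johnson and Rossell (2010), closed forms are available for the common statistics (Johnson et al., 2023). We shall use only the definition.

### 1.2 Differential privacy

**Definition 1** (Dwork et al., 2006). A randomized algorithm $\mathcal A$ is $\varepsilon$-differentially private if $\mathrm P[\mathcal A(D)\in B]\le e^{\varepsilon}\,\mathrm P[\mathcal A(D')\in B]$ for every measurable $B$, whenever $D$ and $D'$ differ in one record.

Suppose that changing one record moves a real statistic by at most $G$. Then adding independent $\mathrm{Laplace}(0,G/\varepsilon)$ noise makes the statistic $\varepsilon$-differentially private (Dwork et al., 2006).

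### 1.3 Relevant literature

Subsample and aggregate is due to Nissim et al. (2007). Clamped likelihood ratios appear in robust testing (Huber, 1965) and, with added noise, in optimal private testing (Canonne et al., 2019). Peña and Barrientos (2021) average censored log Bayes factors in linear regression. They prove consistency by a union bound and tail inequalities, in a regime where the partition sizes grow. CD take the form of the comparison in (1.1) from Barrientos et al. (2019).

The only earlier argument for (1.1) that we know is in the supplement to CD. There, $R$ is computed as a hypergeometric function, separately for each statistic, and the resulting series are used to obtain $R^{(i)}=O_p(1)$. Hence the error $T_i$ that the mixture priors cause in any one partition tends to zero in probability. The argument then equates $\mathrm P(|M_n^{-1}\sum_iT_i|\ge\delta)$ with $\mathrm P(|T_1|\ge\delta)$. This equality fails in general for independent, identically distributed variables. Indeed, Section S.2 shows that tightness of the $R^{(i)}$ does not imply (1.1), so some control of their tails is needed. It could be extracted from the closed forms, one statistic at a time.

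We obtain this control from two standard facts. First, a likelihood ratio has mean one under its denominator. This is the property behind e-values; see Jacobsen et al. (2026) for the private setting. Second, a mixture of unit-variance normal densities is bounded below by a multiple of $e^{-x^2}$; see, for example, Ghosh et al. (2026, proof of Lemma 4.7). Our contribution is to observe that these facts suffice for (1.1).

### 1.4 Our contributions

The entire proof consists of Lemma 2.1(ii) and the two steps following Theorem 3.1. It differs from the treatment in CD in three respects.

1. One inequality, (3.1), replaces the four marginal likelihood computations and their series estimates. It bounds $R$ and $1/R$ at once, under either hypothesis.
2. The errors of all partitions are bounded together. No independence between partitions is used, and no separate averaging step is needed.
3. The conclusion is stronger. The sum of the errors vanishes, even before division by $M_n$, and this holds for arbitrary proper priors.

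Section 2 describes the mechanism. Section 3 states and proves the theorem and records its consequences. We close with a discussion, followed by supplementary material that the main proof does not use.

## 2 General framework

### 2.1 Hierarchical model and prior specification

The construction in this section is that of CD. The observations are split into $M_n$ partitions, independently of their values. Partition $i$ yields the statistic $s^{(i)}$. Write $\mathbf s=(s^{(1)},\dots,s^{(M_n)})$ and $R^{(i)}=R(s^{(i)})$.

Let $0<\omega_n<1/2$. Under the hypothesis $\mathrm H_j$, $j=0,1$, the partitions are independent, and each draws its own parameter from

$$
(1-\omega_n)\,\pi_j+\omega_n\,\pi_{1-j}. \tag{2.1}
$$

Put $a_n=\log\{(1-\omega_n)/\omega_n\}$ and $q_n=e^{-a_n}$. The Bayes factor of $\mathrm H_1$ against $\mathrm H_0$ from one partition is

$$
\mathrm{BF}^t_{10}(s)=\frac{\omega_nm_0(s)+(1-\omega_n)m_1(s)}{(1-\omega_n)m_0(s)+\omega_nm_1(s)}=\frac{q_n+R(s)}{1+q_nR(s)}.
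$$

The combined Bayes factor is $\mathrm{BF}^t_{10}(\mathbf s)=\prod_i\mathrm{BF}^t_{10}(s^{(i)})$.

### 2.2 Properties

**Lemma 2.1.** *If $R=R(s)\in(0,\infty)$, then*

*(i)* $|\log\mathrm{BF}^t_{10}(s)|\le a_n$;

*(ii)* $|\log\mathrm{BF}^t_{10}(s)-\log R|\le q_n(R+1/R)$.

*Proof.* Since $q_n<1$, we have $q_n(1+q_nR)\le q_n+R\le(1+q_nR)/q_n$, which is (i). The difference in (ii) equals $\log(1+q_n/R)-\log(1+q_nR)$, and $0\le\log(1+x)\le x$ for $x\ge0$. ∎

By (i), one record moves $f_{\mathrm{stat},10}(\mathbf s)=M_n^{-1}\log\mathrm{BF}^t_{10}(\mathbf s)$ by at most $2a_n/M_n$. The released quantity

$$
\mathrm H_{\mathrm{stat},10}(\mathbf s)=f_{\mathrm{stat},10}(\mathbf s)+\frac{2a_n}{\varepsilon M_n}\,W, \tag{2.2}
$$

where $W\sim\mathrm{Laplace}(0,1)$ is independent of the data, is therefore $\varepsilon$-differentially private.

## 3 Differentially private Bayes factors based on test statistics

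### 3.1 Test statistics and assumptions

By the usual definitions of the non-central distributions, each of the four statistics can be represented as $s=S(X,V)$. Here $X\mid\mu\sim\mathrm N(\mu,1)$, and $V$ is independent of $(\mu,X)$ with a known law.

| Law of $s$ | $S(X,V)$ | $V$ | $\mu$ |
|---|---|---|---|
| $\mathrm N(\lambda,1)$ | $X$ | constant | $\lambda$ |
| $\mathrm T_\nu(\lambda)$ | $X/\sqrt{V/\nu}$ | $\chi^2_\nu$ | $\lambda$ |
| $\chi^2_p(\lambda)$ | $X^2+V$ | $\chi^2_{p-1}$ | $\sqrt\lambda$ |
| $\mathrm F_{p,b}(\lambda)$ | $b(X^2+V_1)/(pV_2)$ | independent $\chi^2_{p-1}$, $\chi^2_b$ | $\sqrt\lambda$ |

We use the convention $\chi^2_0=0$. All our claims depend only on the law of $(\mathbf s,W)$, so we may take $s^{(i)}=S(X_i,V_i)$, with true parameter $\mu_i$. We regard $\pi_0,\pi_1$ as priors on $\mu$ and assume the following.

- **(A1)** The map $S$, the law of $V$ and the proper priors $\pi_0,\pi_1$ do not depend on $i$ or $n$.
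- **(A2)** $M_n=\zeta n$ and $a_n=kn^\beta$, where $\zeta,k,\varepsilon>0$ and $0<\beta<1$ are fixed.
- **(A3)** The $\mu_i$ may be fixed or random, and $\sup_{n,i}\mathrm E|\mu_i|^r<\infty$ for every $r>0$.

The conditions of CD imply all three. They assume (A2), together with equal partition sizes $n_i=n/M_n=1/\zeta$. Their prior scales and degrees of freedom are fixed functions of $n_i$, hence constants, and this gives (A1). They take $\pi_0=\delta_0$. Their $\pi_1$ gives $\lambda$ a density proportional to $\lambda^2e^{-\lambda^2/(2\tau^2)}$ for the $z$ and $t$ tests, and a gamma density for the $\chi^2$ and $F$ tests. These priors have finite moments of all orders. So (A3) holds whether the data have a fixed non-centrality parameter or are generated under $\mathrm H_0$ or $\mathrm H_1$.

CD also assume that $m_0(s^{(i)})$ and $m_1(s^{(i)})$ are positive. This holds almost surely, because $X$ has an everywhere positive density under any prior.

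### 3.2 Agreement of the privatized and non-privatized Bayes factors

**Theorem 3.1.** *Under (A1)–(A3), as $n\to\infty$,*

$$
\Delta_n:=\log\mathrm{BF}^t_{10}(\mathbf s)-\sum_{i=1}^{M_n}\log R^{(i)}\xrightarrow{\ \mathbb P\ }0,
$$

*and (1.1) holds.*

*Proof.* **Step 1: change of measure.** Let $g_j$ denote the density of $X$, and $\mathrm E_j$ the expectation, when $\mu\sim\pi_j$. Since $(x-\mu)^2/2\le x^2+\mu^2$, there is a constant $c>0$, depending only on the priors, such that

$$
g_j(x)\ \ge\ \frac{e^{-x^2}}{\sqrt{2\pi}}\int e^{-\mu^2}\pi_j(d\mu)\ \ge\ c\,e^{-x^2},\qquad j=0,1.
$$

The true density $g$ of $X_i$ is a mixture of unit-variance normal densities, so $g\le1$. Thus $c\,e^{-x^2}g(x)\le g_j(x)$ for both $j$. Multiply this inequality by $R(S(x,v))$ when $j=0$, and by $1/R(S(x,v))$ when $j=1$. Add the two, and integrate over $x$ and the law of $V$. For $Y_i=(R^{(i)}+1/R^{(i)})\,e^{-X_i^2}$, we obtain

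$$
c\,\mathrm EY_i\ \le\ \mathrm E_0R+\mathrm E_1(1/R)\ =\ \int m_1+\int m_0\ =\ 2. \tag{3.1}
$$

**Step 2: summing over partitions.** By Lemma 2.1(ii),

$$
|\Delta_n|\ \le\ q_n\sum_i\big(R^{(i)}+1/R^{(i)}\big)\ \le\ \exp\Big(-kn^\beta+\max_iX_i^2\Big)\sum_iY_i .
$$

Fix an integer $r>1/\beta$. By (3.1), (A3) and Markov's inequality, both $\sum_iY_i$ and $\sum_iX_i^{2r}$ are $O_p(n)$. In particular, $\max_iX_i^2=O_p(n^{1/r})=o_p(n^\beta)$. The exponential factor is therefore at most $e^{-kn^\beta/2}$ with probability tending to one, and so $\Delta_n\to0$ in probability. Finally, (2.2) gives

$$
\mathrm H_{\mathrm{stat},10}(\mathbf s)-\frac1{M_n}\sum_i\log R^{(i)}=\frac{\Delta_n}{\zeta n}+\frac{2k}{\varepsilon\zeta}\,n^{\beta-1}W, \tag{3.2}
$$

and both terms on the right tend to zero in probability. ∎

This proves Theorem 3.3 of CD in full, together with the extension they state for the $\chi^2$ and $F$ tests.

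### 3.3 Convergence rates of Bayes factors

Multiplying (3.2) by $n^{1-\beta}$ gives the exact order of the discrepancy. To first order, it consists of the privacy noise alone.

**Corollary 3.1.1.** *Under (A1)–(A3),*

$$
n^{1-\beta}\Big(\mathrm H_{\mathrm{stat},10}(\mathbf s)-\frac1{M_n}\sum_i\log R^{(i)}\Big)\xrightarrow{\ d\ }\mathrm{Laplace}\Big(0,\frac{2k}{\varepsilon\zeta}\Big).
$$

Theorem 3.1 also reduces consistency to the law of large numbers. Let $K_0=-\mathrm E_0\log R$ and $K_1=\mathrm E_1\log R$ be the two Kullback–Leibler divergences between $m_0$ and $m_1$.

**Corollary 3.1.2.** *Assume (A1) and (A2), for any of the four statistics with the priors of CD. Then $0<K_0,K_1<\infty$, and the following hold.*

*(i) Both $f_{\mathrm{stat},10}(\mathbf s)$ and $\mathrm H_{\mathrm{stat},10}(\mathbf s)$ converge in probability to $-K_0$ under $\mathrm H_0$, and to $K_1$ under $\mathrm H_1$. Hence, for $1<\rho<\exp\{\zeta\min(K_0,K_1)\}$,*

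$$
\mathrm{BF}^t_{10}(\mathbf s)=O_p(\rho^{-n})\ \text{ under }\mathrm H_0,\qquad 1/\mathrm{BF}^t_{10}(\mathbf s)=O_p(\rho^{-n})\ \text{ under }\mathrm H_1.
$$

*The same rates hold for the privatized Bayes factor $\exp\{M_n\mathrm H_{\mathrm{stat},10}(\mathbf s)\}$.*

*(ii) If the partitions are independent and share one fixed parameter $\mu$, both averages converge in probability to the finite limit $L(\mu)=\mathrm E[\log R\mid\mu]$. This limit is negative for all $\mu$ sufficiently close to $0$.*

The proof is in Section S.1.

Part (i) gives the consistency conclusions of CD (their Corollaries 3.1.1, 3.2.1 and 3.2.2, and the $\chi^2$ and $F$ analogues) under the hypotheses (2.1). Part (ii) shows that consistency under the alternative cannot be read as holding for every fixed non-zero effect. With partitions of bounded size, a small enough effect produces exponentially strong evidence for the null. Theorem 3.1 holds in both situations.

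## 4 Discussion

The mixture priors alter a Bayes factor appreciably only when $R$ or $1/R$ is at least of order $e^{a_n}$. Inequality (3.1) shows that, with probability tending to one, no partition comes near that size. Non-locality and closed forms play no part. Theorem 3.1 therefore also applies to local, one-sided and heavy-tailed priors, and to composite nulls, provided the true parameters satisfy (A3).

As in CD, the benchmark in (1.1) is built from the partition-level Bayes factors, and it differs from the Bayes factor of the undivided sample. Corollary 3.1.2(ii) shows one cost of keeping the partition size fixed. If the partitions grow, as in Peña and Barrientos (2021), the constant $c$ and the moments of $X_i$ depend on $n$, and they must be weighed against $a_n$.

## Supplementary material

### S.1 Proof of Corollary 3.1.2

*Integrability.* With $Y=(R+1/R)e^{-X^2}$, we have

$$
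|\log R|\le\log(R+1/R)=X^2+\log Y\le X^2+Y .
$$

Inequality (3.1) holds for every law of $\mu$. Thus $\log R$ is integrable whenever $\mathrm E\mu^2<\infty$. In particular, $K_0$, $K_1$ and $L(\mu)$ are finite.

*Positivity.* Given $V$, the set $\{x:|S(x,V)|\le1\}$ is either empty or a bounded interval $[-u,u]$, and $u>0$ with positive probability. For $u>0$, the $\mathrm N(\mu,1)$ mass of $[-u,u]$ is strictly decreasing in $|\mu|$. Since $\pi_0=\delta_0$ and $\pi_1(\{0\})=0$, the event $|s|\le1$ is strictly less likely under $m_1$ than under $m_0$. The two laws therefore differ, and the strict form of Jensen's inequality gives $K_0,K_1>0$.

*Part (i).* Under $\mathrm H_j$, every partition draws from the component $\pi_j$ of (2.1) with probability at least $1-M_n\omega_n\ge1-\zeta ne^{-kn^\beta}$, which tends to one. Conditionally on that event, the $s^{(i)}$ are independent with the fixed density $m_j$. The weak law of large numbers gives $M_n^{-1}\sum_i\log R^{(i)}\to\mathrm E_j\log R$ in probability. Theorem 3.1 transfers this limit to both averages. Multiplying by $M_n=\zeta n$ and exponentiating gives the rates.

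*Part (ii).* The limit again follows from the weak law and Theorem 3.1. Moreover,

$$
L(\mu)=\mathrm E_0\big[e^{\mu X-\mu^2/2}\log R\big].
$$

For $|\mu|\le1$, the integrand is dominated by $(e^X+e^{-X})|\log R|$. This has finite $\mathrm E_0$-expectation, because $\log R$ is integrable at $\mu=\pm1$. By dominated convergence, $L(\mu)\to-K_0<0$ as $\mu\to0$. ∎

### S.2 Tightness alone does not give (1.1)

Keep (A2). Let $m_0$ be the standard normal density and $m_1$ the standard Cauchy density, and draw the $s^{(i)}$ independently from $m_1$. The $R^{(i)}$ are then positive, independent, identically distributed and $O_p(1)$. Also, $\log R(s)\ge s^2/4-C$ for a constant $C$.

Choose $\gamma$ with $(1+\beta)/2<\gamma<1$. Since $\mathrm P(|s^{(1)}|>x)\sim2/(\pi x)$, some $|s^{(i)}|$ exceeds $M_n^\gamma$ with probability tending to one. On that event,

$$
\frac1{M_n}\sum_i\log R^{(i)}\ \ge\ \tfrac14M_n^{2\gamma-1}-C .
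$$

On the other hand, $\mathrm H_{\mathrm{stat},10}(\mathbf s)=O_p(n^\beta)$ by Lemma 2.1(i) and (2.2). As $2\gamma-1>\beta$, the discrepancy in (1.1) diverges in probability. The example lies outside the models of CD, so it bears only on their argument and not on their theorem.
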